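# The Iteration Complexity of Tensor Recovery from Local Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Sun and Fan recover an $n\times n\times n_3$ tensor of low tubal rank from $m$ Gaussian measurements of each lateral slice. Their preconditioned method has an iteration count independent of the condition number $\kappa$, but its sample size grows like $\kappa^8$. We prove that $\kappa$ cannot be removed from both quantities, and we determine the trade-off. Let $\rho=m/n_3$. Over a wide range of parameters, the optimal number of iterations to reach accuracy $\epsilon$ by working with thin factors is
$$\Theta\big((1+\log_\rho\kappa)\log_\rho n+\log_\rho(1/\epsilon)\big).$$
Thus the logarithms of the condition number and of the dimension multiply. If every iteration may also form the whole gradient tensor, the optimum is $\Theta(1+\log_\rho(\kappa/\epsilon))$. More precisely, $T$ such iterations require oversampling by a factor $(\kappa/\epsilon)^{2/T}$, and this exponent is attained. The lower bounds allow noiseless data, exact arithmetic, sample reuse, randomization and unlimited computation between iterations.

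## 1 Introduction

Local tensor compressed sensing (TCS) was introduced by Wu, Sun and Fan (2024) for data that arrive in a stream or are stored across a network, so that no sensor sees the whole tensor.

**Definition 1 (Local TCS).** The measurements of $\mathcal X^\star\in\mathbb R^{n\times n\times n_3}$ are
$$y_{ji}=\langle\mathcal A_{ij},\mathcal X^\star(i)\rangle,\qquad i\in[n],\ j\in[m].$$
Here $\mathcal X^\star(i)$ is the $i$-th lateral slice, and the $\mathcal A_{ij}\in\mathbb R^{n\times1\times n_3}$ have independent standard Gaussian entries.

Their algorithm Alt-ScalePGD-Min starts from a spectral estimate. It then alternates least squares in one factor with a preconditioned gradient step in the other. For tubal rank $r$ and incoherence $\mu$, the stated guarantee is $O(\log\frac1\epsilon)$ iterations once
$$m\gtrsim\kappa^4\mu^2rn_3\log n_3\,\big(\kappa^4r+\log\tfrac1\epsilon\big).$$
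They ask whether the dependence on $\kappa$ can be improved, and whether sample splitting and spectral initialization can be dropped. All three questions depend on a more basic one:

> *With a given number of measurements, how few iterations can any method use?*

Our contributions are the following.

- **A product lower bound.** Methods that work with thin factors need order $\log_\rho\kappa\cdot\log_\rho n$ iterations, even for constant accuracy (Theorem 1). This covers Alt-ScalePGD-Min from a random start, with any step sizes, momentum or preconditioner. It holds at tubal rank one, and also for matrices of large enough rank.
- **A sharp exponent.** Even with a free spectral decomposition in every iteration, $T$ iterations require $m\gtrsim\mu^2rn_3(\kappa/\epsilon)^{2/T}$ (Theorem 2).
- **Matching algorithms.** Restarting the spectral step on the residual attains the first bound up to a constant and the second up to a factor $O(T)$ (Theorem 3). With a $\kappa$-free iteration count, $\kappa^8$ can be lowered to $\kappa^\gamma$ for every $\gamma>0$, but not to $\kappa^{o(1)}$.

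## 2 Related Work

**Recovery from local measurements.** The matrix case was studied by Nayer and Vaswani (2022) and Vaswani (2024). These works and Wu et al. (2024) give upper bounds for particular algorithms. We know of no earlier lower bound on the number of iterations in either model.

**Ill-conditioned recovery.** For global matrix sensing, Tong, Ma and Chi (2021) obtain a $\kappa$-free rate after spectral initialization. Xu et al. (2023) obtain $O(\log\kappa\log(\kappa n)+\log\frac1\epsilon)$ iterations from a random start. Both use sample sizes polynomial in $\kappa$. Finding singular directions scale by scale is an established idea in matrix completion (Hardt and Wootters 2014; Jain and Netrapalli 2015; Cai, Lu and You 2026). Our upper bound adapts that idea, and its role is to show that the lower bounds are tight.

**Query lower bounds.** The closest work is Simchowitz, El Alaoui and Recht (2018), who prove that PCA needs a factor $\log n$ in the number of matrix–vector products. Our Lemma 2 follows their strategy of controlling overlaps through truncated likelihood ratios. Kacham and Woodruff (2023) prove a related bound for rounds of general linear measurements. What is new here is that this cost must be paid again at every scale of a noiseless, exactly low-rank signal.

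Braverman et al. (2020) and Dereziński, Epperly and Meyer (2026) treat linear systems, where the condition number belongs to the queried matrix. Ours belongs to the unknown. Celentano, Montanari and Wu (2020) bound first-order methods by state evolution for a fixed number of iterations. The recursion behind Theorem 2 is a coarse, non-asymptotic analogue for arbitrary adaptive queries.

## 3 Preliminaries

### 3.1 Notations

The letters $c,C$ denote positive universal constants. We write $P_W$ for the orthogonal projection onto $W$, and $P_W^\perp=I-P_W$.

The Fourier slices of a tensor are the frontal slices of its unnormalized DFT along the third mode. The t-product $*$, the conjugate transpose $(\cdot)^c$, inverses, orthonormalization and the t-SVD act on each Fourier slice separately (Kilmer and Martin 2011). The norm $\|\mathcal X\|$ is the largest singular value of any Fourier slice. It satisfies $\|\mathcal X*\mathcal B\|_F\le\|\mathcal X\|\|\mathcal B\|_F$.

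Let $\mathcal X^\star=\mathcal U^\star*\mathcal S^\star*(\mathcal V^\star)^c$ be the skinny t-SVD. Let $\sigma_{\min}$ be the smallest nonzero singular value of any Fourier slice. For orthonormal $\mathcal U\in\mathbb R^{n\times r\times n_3}$, put
$$\mathrm{Dis}(\mathcal U,\mathcal U^\star)=\|(\mathcal I-\mathcal U*\mathcal U^c)*\mathcal U^\star\|,\qquad e(\mathcal U)=\|(\mathcal I-\mathcal U*\mathcal U^c)*\mathcal X^\star\|.$$
Then $\mathrm{Dis}(\mathcal U,\mathcal U^\star)\le e(\mathcal U)/\sigma_{\min}$. Finally, $\mathsf A^*(z)$ is the tensor with lateral slices $\sum_jz_{ji}\mathcal A_{ij}$.

### 3.2 Factored and Full Methods

**Definition 2.** A *factored method* of width $q$ reads all of $y$ and performs $T\ge1$ iterations. Each iteration has two steps.

1. *Forward step.* It chooses $\mathcal W\in\mathbb R^{n\times q\times n_3}$ and receives $\mathcal W^c*\mathcal A_{ij}$ for all $i,j$.
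2. *Adjoint step.* It chooses $\mathcal Z_{ij}\in\mathbb R^{1\times q\times n_3}$ for all $i,j$ and receives $\sum_{i,j}\mathcal A_{ij}*\mathcal Z_{ij}$.

A *full method* may also request $\mathsf A^*(z)$ for $q$ arrays $z$ in each adjoint step. The output is an orthonormal $\hat{\mathcal U}\in\mathbb R^{n\times r\times n_3}$. Every choice is an arbitrary measurable function of the past and of a random seed.

In a network, a factored iteration is one broadcast and one aggregation. A forward step with $\mathcal W=\mathcal U$ supplies all the data needed for exact minimization over the second factor. The gradient in $\mathcal U$ is then one adjoint step. So the iterations of both algorithms of Wu et al. are factored, with $q=r$.

Their truncated spectral initialization is one full iteration. We read it as taking the leading t-SVD factor, as in their proof, although their pseudocode uses QR.

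## 4 Algorithms and Theoretical Results

**Assumption 1.** Every Fourier slice of $\mathcal X^\star$ has rank $r$. Moreover, $\|\mathcal X^\star\|\le\kappa\sigma_{\min}$ and $\max_i\|\mathcal V^\star(i,:,:)\|_F\le\mu\sqrt{r/n}$.

This standard incoherence condition implies the one in Wu et al. Our lower bounds therefore also hold under their assumption. Our upper bounds use Assumption 1 as stated.

**Assumption 2.** The dimension $n$ exceeds a universal constant, $\mu\ge2$, $\kappa\ge4$, $\epsilon\le1/100$, and
$$r\le q\le n^{1/20},\quad\log(\kappa/\epsilon)\le n^{1/20},\quad\mu^2r\le n,\quad n_3\le n^{10},\quad\rho:=m/n_3\le n.$$

Assumption 2 is in force throughout. We have not optimized its exponents or any constants.

### 4.1 Lower Bounds

**Theorem 1.** *Let $\rho\ge C\log n\log\kappa$, and put*
$$J=\min\Big\{\Big\lfloor\frac{rn_3}8\Big\rfloor,\ 1+\Big\lfloor\log_\rho\frac\kappa4\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac{\log_\rho n}{30}\Big\rfloor.$$
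*For every factored method with $T<JL$, there is a tensor satisfying Assumption 1 on which $\mathrm{Dis}(\hat{\mathcal U},\mathcal U^\star)\ge1/\sqrt2$ with probability at least $1-1/n$.*

A method may ignore measurements. Hence for smaller $\rho$ the theorem applies with $\rho$ raised to the stated threshold.

The theorem also limits reconstruction of the tensor itself. Suppose an estimate of tubal rank $r$ has $\|\hat{\mathcal X}-\mathcal X^\star\|\le\epsilon\|\mathcal X^\star\|$. Then its left factor has $\mathrm{Dis}\le\kappa\epsilon$. Taking $\kappa=1/(2\epsilon)$ shows that a guarantee valid for all condition numbers needs order $\log_\rho\frac1\epsilon\cdot\log_\rho n$ iterations, provided $L\ge1$ and $rn_3\ge C\log\frac1\epsilon$.

**Theorem 2.** *Consider a factored method with $n_3\ge6$, or a full method with $n_3\ge n^{1/3}$. Suppose it runs for $T$ iterations and*
$$\mu^2rn_3\le m\le c\,\mu^2rn_3\,(\kappa/\epsilon)^{2/T}.$$
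*Then there is a tensor satisfying Assumption 1 on which $\mathrm{Dis}(\hat{\mathcal U},\mathcal U^\star)>\epsilon$ with probability at least $1-1/n$.*

### 4.2 Matching Algorithms

Start from $\mathcal U=0$. Each update uses two fresh batches of $m_c$ measurements per slice. On the first batch, compute
$$\mathcal V(i)=\arg\min_{\mathcal B}\sum_j\big(y_{ji}-\langle\mathcal A_{ij},\mathcal U*\mathcal B\rangle\big)^2,$$
with $\mathcal V=0$ when $\mathcal U=0$. On the second batch, define
$$\mathcal Y=\mathcal U*\mathcal V+\frac1{m_c}\mathsf A^*(z),\qquad z_{ji}=y_{ji}-\langle\mathcal A_{ij},\mathcal U*\mathcal V(i)\rangle.\tag{1}$$

The **full algorithm** replaces $\mathcal U$ by the $r$ leading left singular slices of $\mathcal Y$. It does so $T$ times, with $m_c=\lfloor m/(2T)\rfloor$.

The **factored algorithm** never forms $\mathcal Y$. Put
$$S_1=\lceil8\log_\rho(4\kappa)\rceil,\quad S_2=\lceil8\log_\rho(1/\epsilon)\rceil,\quad p=\lceil200\log_\rho n\rceil,\quad m_c=\Big\lfloor\frac m{2S_1+2S_2}\Big\rfloor.$$

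**Stage I: Restarted spectral initialization.** Repeat $S_1$ times the update
$$\mathcal U\leftarrow\mathrm{orth}\big((\mathcal Y*\mathcal Y^c)^p*\mathcal Y*\mathcal G\big),$$
where $\mathcal G\in\mathbb R^{n\times r\times n_3}$ is a fresh standard Gaussian tensor.

**Stage II: Local search.** Repeat $S_2$ times the update
$$\mathcal U\leftarrow\mathrm{orth}\big(\mathcal Y*\mathcal V^c*(\mathcal V*\mathcal V^c)^{-1}\big).$$
This is the Alt-ScalePGD-Min step with step size $1/m_c$.

**Theorem 3.** *Under Assumption 1, $\mathrm{Dis}(\hat{\mathcal U},\mathcal U^\star)\le\epsilon$ with probability at least $1-1/n$ in each of the following cases.*

*(a) The full algorithm runs for $T\le n$ iterations, and $m\ge CT(\mu^2rn_3+\log n)(\kappa/\epsilon)^{2/T}$.*

*(b) The factored algorithm, which takes $S_1(p+1)+S_2$ iterations, is run with*
$$\rho\ge C\big(\mu^2r\log n\,\log(\kappa/\epsilon)\big)^2.\tag{2}$$

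In (a), the choice $T=\lceil2/\gamma+2\log\frac1\epsilon\rceil$ gives $(\kappa/\epsilon)^{2/T}\le3\kappa^\gamma$. This is the improvement of $\kappa^8$ announced above.

Let $T_{\rm fac}$ and $T_{\rm full}$ be the least numbers of iterations with which a method of each kind achieves $\mathrm{Dis}\le\epsilon$, with probability at least $1/2$, on every tensor satisfying Assumption 1.

**Corollary 1.** *If $n_3\ge n^{1/3}$ and (2) holds, then*
$$T_{\rm fac}\asymp(1+\log_\rho\kappa)\log_\rho n+\log_\rho\frac1\epsilon,\qquad T_{\rm full}\asymp1+\log_\rho\frac\kappa\epsilon.$$

For example, fix $r,\mu,\epsilon$, and take $n_3=\kappa=n$ and $\rho\asymp\log^5n$. Full methods then need $\Theta(\log n/\log\log n)$ iterations, and factored methods need the square of this number.

## 5 Conclusion

We determined the iteration complexity of local TCS up to constants in the range of Corollary 1. At fixed accuracy, an iteration count independent of $\kappa$ requires a sample size polynomial in $\kappa$. At nearly optimal sample size, factored methods pay for a new initialization at every scale of the spectrum. These bounds concern iterations in the sense of Definition 2, and do not bound arithmetic time. We leave open whether Alt-ScalePGD-Min itself, started at random and never restarted, attains $T_{\rm fac}$.

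# Supplementary Materials

Section A explains the mechanism informally. Sections B, C and D prove Theorems 1, 2 and 3. Section E contains the technical lemmas.

## A Discussion of the Results

The hard tensor for Theorem 1 has $J$ levels of singular values, each $\rho$ times weaker than the previous one. Every measurement mixes all frequencies, so a level that has not been found acts as noise for the others.

For the strongest level not yet found, one iteration can multiply the squared overlap with a singular vector by a fixed power of $\rho$. That overlap starts polynomially small in $n$, so finding the level takes order $\log_\rho n$ iterations. During this time the multiplier for every weaker level is below one. The searches at different levels therefore cannot run in parallel.

The main difficulty is that this noise is a function of matrices the method can query, and a query can cancel it exactly in some directions. Lemma 1 shows that there are few such directions and that they carry little information.

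## B Proof of Theorem 1

### B.1 Reduction to blocks

Sections B.1 and B.2 serve both lower bounds. We draw $\mathcal X^\star$ at random. It suffices to show that, with probability at least $1-1/n$, Assumption 1 holds and the method fails. Averaging then gives a fixed tensor.

For $0\le f\le\lfloor n_3/2\rfloor$, let $c_f$ be the unit vector proportional to $(\cos(2\pi fk/n_3))_{k=0}^{n_3-1}$. These vectors and the normalized nonzero sine vectors form an orthonormal basis. The DFT of $c_f$ vanishes except at $\pm f$, where it equals some $\beta_f\in\{\sqrt{n_3/2},\sqrt{n_3}\}$.

Fix $n_0,n'\le n$ and put $N=mn'$. A *block* $\omega$ consists of a frequency $f(\omega)$ and a set of $n_0$ row indices. Blocks with the same frequency have disjoint row sets. View lateral slices as $n\times n_3$ matrices. Let $M_\omega\in\mathbb R^{N\times n_0}$ have as its rows the vectors $\mathcal A_{ij}c_{f(\omega)}$, for $i\le n'$ and $j\le m$, restricted to the row set of $\omega$. The $M_\omega$ are independent standard Gaussian matrices.

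Each block has an amplitude $\sigma_\omega\le1$, a sign vector $v_\omega\in\{\pm1\}^{n'}$, and a vector $u_\omega\in\mathbb R^{n_0}$ placed on its row set. These are independent, and each $u_\omega$ is either uniform on the unit sphere or $N(0,I/n_0)$. Set
$$\mathcal X^\star(i)=\sum_\omega\sigma_\omega v_{\omega,i}\,u_\omega c_{f(\omega)}^\top\qquad(i\le n').$$
The remaining slices are deterministic. The measurements of the first $n'$ slices are
$$y=\sum_\omega\sigma_\omega D_\omega M_\omega u_\omega,\qquad D_\omega=\mathrm{diag}(v_\omega)\otimes I_m.$$

Give the method all Gaussian coordinates outside the blocks. They are independent of the blocks and can be treated as part of its seed. Now split each Fourier slice of a query into real and imaginary parts.

- A forward step is determined by $2q$ *right queries* $M_\omega w$ to each block.
- An adjoint step is determined by $2q$ *left queries* $M_\omega^\top z$ to each block.
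- A full method makes at most $qn$ further left queries, which are common to all blocks.

Put $d=2q$ for factored methods and $d=2q+qn$ for full methods. We consider full methods only when all signs are $+1$.

Let $W_{\omega,t}$ be the span of the right queries to $\omega$ in iterations $1,\dots,t$, and put
$$\alpha_{\omega,t}=\|P^\perp_{W_{\omega,t}}u_\omega\|.$$
Count the output as the forward step of iteration $T+1$. The vector $u_\omega$ lies in the range of the corresponding Fourier slice of $\mathcal X^\star$ whenever that slice has rank $r$. Taking real parts and restricting coordinates do not increase distances. Hence, under Assumption 1,
$$\mathrm{Dis}(\hat{\mathcal U},\mathcal U^\star)\ge\max_\omega\ \alpha_{\omega,T+1}/\|u_\omega\|.\tag{3}$$

Given all $u_\omega$ and $v_\omega$, the law of $y$ is $N(0,\sum_\omega\sigma_\omega^2\|u_\omega\|^2I)$. The first forward step is therefore independent of the directions of the $u_\omega$. For $n_0\ge n^{0.9}$, Gaussian and spherical concentration give, with probability at least $1-n^{-20}$,
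$$0.9\le\|u_\omega\|\le1.1\quad\text{and}\quad\alpha_{\omega,1}^2\ge1/2\qquad\text{for all }\omega.\tag{4}$$

### B.2 Isolating a set of blocks

Reserve a set $\Omega_0$ of blocks, called the *mask*, with amplitude $1$ and Gaussian $u_\omega$. Let $M_0=[D_\omega M_\omega]_{\omega\in\Omega_0}$, which has $k_0=|\Omega_0|n_0$ columns. Let $u_0$ stack the corresponding vectors. Fix positive numbers $\gamma_1,\dots,\gamma_{T+1}$, and assume
$$n_0\ge n^{0.9},\qquad T+1\le n^{1/15},\qquad dn^{1/4}\le k_0,\qquad\gamma_t\le\exp(n^{1/15}).\tag{5}$$

Partition the remaining blocks into a target set $\Omega$ and its complement $\Omega'$. Put
$$a=\sum_{\omega\in\Omega}\sigma_\omega D_\omega M_\omega u_\omega,\qquad s_t^2=\sum_{\omega\in\Omega'}\sigma_\omega^2\alpha_{\omega,t}^2.$$

A *learner* is a randomized procedure that starts iteration $t$ by receiving
$$o_t=\sqrt{\gamma_t}\,a+g_t,$$
where the $g_t\sim N(0,I_N)$ are independent. It then makes at most $2q$ right queries, followed by at most $d$ left queries, to each block of $\Omega$. It sees nothing else. We write $\mathbb P_{\rm L}$ for probabilities in this experiment.

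**Lemma 1.** *For every method there is a learner with the following properties. For $t\ge2$, its right queries in iteration $t$ do not use $o_t$. For $2\le t\le T+1$, let $\mathsf B$ be an event determined by $(u_\omega,W_{\omega,t})_{\omega\in\Omega}$. Let $\mathsf G$ be an event determined by $(M_\omega)_{\omega\in\Omega}$ and the observations. Then*
$$\mathbb P\big(\mathsf B,\ s_k^2\ge12/\gamma_k\text{ for all }1\le k<t\big)\le e^{dn^{1/4}}\,\mathbb P_{\rm L}(\mathsf B\cap\mathsf G)+\mathbb P_{\rm L}(\mathsf G^c)+n^{-20}.$$

**Proof.** We build a simulator of the method. It draws $M_0$, the signs outside $\Omega$, and $(u_\omega)_{\omega\in\Omega'}$ itself. Given these, both $y-a$ and the answers from $\Omega'$ are known linear functions of the standard Gaussian vector
$$G=\big(\sqrt{n_0}\,u_0,\ (M_\omega)_{\omega\in\Omega'}\big).$$

*Step 1: the remaining covariance.* Consider a step of iteration $k$. Regard all queries up to and including this step as fixed, with left spans $Z_\omega$. The covariance of $y-a$ given their answers from $\Omega'$ is
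$$\Sigma=\frac{M_0M_0^\top}{n_0}+\sum_{\omega\in\Omega'}\sigma_\omega^2\alpha_{\omega,k}^2D_\omega P^\perp_{Z_\omega}D_\omega=\frac{M_0M_0^\top}{n_0}+s_k^2(I-\Pi).$$
Here $\Pi$ is a convex combination of projections of rank at most $dT$. Let the columns of $E$ be its orthonormal eigenvectors with eigenvalue above $1/2$. There are at most $2dT$ of them, and
$$\Sigma\succeq M_0M_0^\top/n_0+\tfrac12s_k^2(I-EE^\top).\tag{6}$$

We claim that $M_0^\top$ is not too small on the range of $E$ in the true run. Condition on all $u_\omega$, all $v_\omega$, and all matrices outside the mask. Then $y$ costs one right query to $M_0$. Append the columns of $E$ as a last batch of left queries. The total number of queries to $M_0$ is at most $1+(4q|\Omega_0|+3d)T\le k_0/10$. By Lemmas 5 and 6, with probability at least $1-n^{-21}$, at every step
$$\|M_0\|\le n^7,\qquad\|M_0^\top x\|\ge\varsigma\|x\|\ \text{ on }\mathrm{range}(E),\qquad\varsigma:=n^{-8(T+1)}.$$

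On this event, every unit vector $x$ has either $\|(I-EE^\top)x\|\ge\varsigma/(4n^7)$ or $\|M_0^\top x\|\ge\varsigma/2$. Put $\delta=\exp(-n^{1/10})$. If $s_k^2\ge12/\gamma_k$, then (5) and (6) give $\Sigma\succeq2\delta^2I$. Averaging this bound with (6) and inverting gives
$$\Sigma\succ0,\qquad\Sigma^{-1}\preceq\frac{\gamma_k}3I+\delta^{-2}EE^\top.\tag{7}$$
Before any query we have $\Sigma\succeq s_1^2I$. So if $s_1^2\ge12/\gamma_1$, then (7) also holds at that time, with $k=1$ and $E$ empty.

*Step 2: simulation with hints.* Rotate $o_k$ together with two fresh Gaussian vectors. This gives three conditionally independent samples of $N(\sqrt{\gamma_k/3}\,a,I)$. The simulator uses one for each step of iteration $k$. When $k=1$, it uses the third to generate $y$.

At each step it computes $\Sigma$ and $E$ and passes the queries for $\Omega$ to those blocks. It stops if (7) fails. Otherwise it answers the mask queries from $M_0$. For now, we also give it a *hint* $E^\top a+\delta g$, with fresh standard Gaussian $g$. It then holds a fresh sample $x\sim N(Sa,I)$, where $S^\top S$ is the right side of (7).

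It remains to generate the new answers $R$ from $\Omega'$. Fix the queries, condition on the old answers, whiten $R$, and discard its deterministic coordinates. Then
$$R\sim N(0,I),\qquad y-a=b_0+BR+\zeta,$$
where $b_0,B$ are known and $\zeta\sim N(0,\Sigma)$ is independent of $R$. By Lemma 4, the law of $R$ given the target blocks and the whole past, including $y$, is $N(b+Ha,\Psi)$. Here
$$\Psi=(I+B^\top\Sigma^{-1}B)^{-1},\qquad H=-\Psi B^\top\Sigma^{-1},\qquad b=-H(y-b_0).$$
Moreover,
$$H^\top\Psi^{-1}H=\Sigma^{-1}B\Psi B^\top\Sigma^{-1}\preceq\Sigma^{-1}\preceq S^\top S.$$
So $\Psi^{-1/2}H=OS$ for some matrix with $\|O\|\le1$. With fresh Gaussian $g'$, the vector
$$b+\Psi^{1/2}\big(Ox+(I-OO^\top)^{1/2}g'\big)$$
has exactly the required law. The initial vector $y\sim N(a,\Sigma)$ is generated in the same way, with $b=0$, $H=I$ and $\Psi=\Sigma$.

Until it stops, the simulator therefore reproduces the joint law of the target blocks and the run.

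*Step 3: guessing the hints.* Pad the hints to exactly $h=4dT^2$ real coordinates. Since $\mathbb E\|a\|^2$ is at most polynomial in $n$, all of them lie in $[-1/\delta,1/\delta]$ with probability at least $1-n^{-21}$. Each has conditional density at most $1/(\delta\sqrt{2\pi})$, given the target blocks, all observations, the seed and the earlier hints.

The learner runs the simulator with independent uniform guesses from this interval in place of the hints. Each guess has density $\delta/2$. On the event that all hints lie in the interval, the ratio of the two joint densities is at most
$$\delta^{-2h}=\exp(8dT^2n^{1/10})\le\exp(dn^{1/4}).$$
The event $\mathsf G$ has the same probability with hints as with guesses. Adding the error terms proves the lemma. ∎

### B.3 The growth of one overlap

**Lemma 2.** *Assume (5), $d=2q$ and $n'\ge n_0$. Let $\Omega$ be a single block, with amplitude $\sigma$, uniform unit vector $u$ and uniform signs $v$. Put*
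$$\Gamma_t=\sigma^2\sum_{k\le t}\gamma_k,\qquad\lambda_t=N\Gamma_t/n_0.$$
*There is an event $\mathsf G$, determined by the observations, with $\mathbb P_{\rm L}(\mathsf G^c)\le n^2e^{-m/2}$. For every learner and every $t\le T+1$, it satisfies*
$$\mathbb P_{\rm L}\Big(\mathsf G,\ \ n_0\|P_{W_t}u\|^2>\sqrt n\prod_{k\le t}\max\{1,10^4\lambda_k\}^5\Big)\le e^{-\sqrt n/40}.$$

Iterations with $\lambda_k\le10^{-4}$ contribute nothing to the product. This is what prevents progress on the weaker levels.

**Proof.** We drop the block index. In iteration $t$, write $\Gamma=\Gamma_t$, $\lambda=\lambda_t$ and $\theta=\Gamma/(1+\Gamma)$. The observations so far have the sufficient statistic
$$\bar o=\frac{\sigma\sum_{k\le t}\sqrt{\gamma_k}\,o_k}{\sqrt{\Gamma(1+\Gamma)}}=\sqrt\theta\,DMu+\sqrt{1-\theta}\,g,$$
whose marginal law is $N(0,I_N)$. Let $\bar o_i\in\mathbb R^m$ be its part belonging to slice $i$.

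Let $\mathsf G_t$ be the event that $\max_i\|\bar o_i\|^2\le4m$ in all iterations up to $t$, and let $\mathsf G=\mathsf G_{T+1}$. The bound $\mathbb P(\chi^2_m>4m)\le e^{-m/2}$ gives the stated probability.

Let $\mathbb Q$ be the law obtained by replacing $DMu$ in the observations by an independent $N(0,I_N)$ vector. Under $\mathbb Q$, the pair $(u,v)$ is independent of the transcript, and the observations are independent of $M$.

*Step 1: the likelihood ratio.* We may assume that the right queries $w_k$ are orthonormal, and likewise the left queries $z_k$. Let $W,Z$ be the spans of the answered queries. Put
$$\tilde w_k=P_Z^\perp Mw_k,\qquad\tilde z_k=P_W^\perp M^\top z_k,$$
using the spans at the time of each answer. Telescoping gives
$$\bar M:=M-P_Z^\perp MP_W^\perp=\sum_k\tilde w_kw_k^\top+\sum_kz_k\tilde z_k^\top.$$

Let $\phi(\cdot\,;\Sigma)$ be the centered Gaussian density. Given $(u,v,M)$, the likelihood ratio of the observations is $\phi(\bar o-\sqrt\theta DMu;(1-\theta)I)/\phi(\bar o;I)$. Average it under $\mathbb Q$ over the unrevealed part of $M$, using Lemma 4. The likelihood ratio of $(u,v)$ and the transcript is then
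$$\Lambda=\frac{\phi(\bar o-\sqrt\theta D\bar Mu;\Sigma)}{\phi(\bar o;I)},\qquad\Sigma=(1-\theta)I+\theta(1-\beta)DP_Z^\perp D,\qquad\beta=\|P_Wu\|^2.$$
The matrix $\Sigma$ has the eigenvalue $1-\theta$ on $DZ$ and $1-\theta\beta$ on its complement. Since $\Sigma\preceq I$ and $-\log(1-\theta\beta)\le\Gamma\beta$,
$$\log\Lambda\le\frac{\dim Z}2\log(1+\Gamma)+\frac{N\Gamma\beta}2+\sqrt\Gamma\,|\langle D\bar o,\bar Mu\rangle|.$$
The first term is at most $n^{1/4}$, by (5).

Define four vectors:
$$\mathsf p_1=\big(\sqrt{n_0}\langle w_k,u\rangle\big)_k,\quad\mathsf p_2=\Big(\frac{\langle\tilde w_k,D\bar o\rangle}{\sqrt N}\Big)_k,\quad\mathsf p_3=\Big(\frac{\langle z_k,D\bar o\rangle}{\sqrt m}\Big)_k,\quad\mathsf p_4=\big(\langle\tilde z_k,u\rangle\big)_k.$$
Queries enter $\mathsf p_1$ and $\mathsf p_3$ as soon as they are chosen. By Cauchy–Schwarz and $m\Gamma\le\lambda$,
$$\log\Lambda\le n^{1/4}+\frac\lambda2\|\mathsf p_1\|^2+\sqrt\lambda\big(\|\mathsf p_1\|\|\mathsf p_2\|+\|\mathsf p_3\|\|\mathsf p_4\|\big).\tag{8}$$

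*Step 2: tails under $\mathbb Q$.* For each of the four vectors and every fixed $\xi$,
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathsf G_t}e^{\langle\xi,\mathsf p\rangle}\big]\le e^{2\|\xi\|^2}.$$

- For $\mathsf p_1$, condition on the transcript and use that $\sqrt{n_0}\,u$ is $1$-subgaussian.
- For $\mathsf p_3$, condition on the transcript and put $z=\sum_k\xi_kz_k$. Then $\langle\xi,\mathsf p_3\rangle=\langle z,D\bar o\rangle/\sqrt m$ is a Rademacher sum in $v$. On $\mathsf G_t$ its squared coefficients sum to at most $4\|\xi\|^2$.
- For $\mathsf p_2$ and $\mathsf p_4$, condition on $u$, $v$ and all observations. By Lemma 4, each coordinate is conditionally centered Gaussian given the earlier answers. On $\mathsf G_t$ its variance is at most $4$.

Each vector has at most $2q(T+1)$ coordinates. Integrating over $\xi\sim N(0,I/8)$ shows that $X=\max_l\|\mathsf p_l\|$ satisfies
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathsf G_t}e^{X^2/16}\big]\le4\cdot2^{q(T+1)}.\tag{9}$$

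*Step 3: the recursion.* Split an iteration into five moves.

| Move | Vectors that change | Does $\Lambda$ change? |
|---|---|---|
| Receive $o_t$ | $\mathsf p_2,\mathsf p_3$ | yes |
| Choose right queries | $\mathsf p_1$ | no |
| Receive their answers | $\mathsf p_2$ | yes |
| Choose left queries | $\mathsf p_3$ | no |
| Receive their answers | $\mathsf p_4$ | yes |

Whenever $\Lambda$ changes, $\mathsf p_1$ is unchanged, and so is one factor of each product in (8).

Number the moves consecutively, and let $X_j,\Lambda_j$ be the values after move $j$, with $X_0=0$. Put $x_0=n^{1/4}$ and $x_j=\max\{1,100\sqrt\lambda\}\,x_{j-1}$, using the $\lambda$ of the current iteration. On the event $\{X_{j-1}\le x_{j-1},\ X_j>x_j\}$, we get
$$\log\Lambda_j\le n^{1/4}+\frac\lambda2x_{j-1}^2+2\sqrt\lambda\,x_{j-1}X_j\le n^{1/4}+\frac{X_j^2}{32}.$$
Changing measure and applying (9) gives
$$\mathbb P_{\rm L}\big(\mathsf G_t,\ X_{j-1}\le x_{j-1},\ X_j>x_j\big)\le4\cdot2^{q(T+1)}\exp\big(n^{1/4}-\sqrt n/32\big).$$
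Sum over at most $5(T+1)$ moves, and use $\|\mathsf p_1\|^2=n_0\|P_{W_t}u\|^2$. ∎

### B.4 Completion of the proof

We may assume $T=JL-1\ge1$. Take $n'=n$ and $n_0=\lfloor n/r\rfloor$, with $r$ blocks at each frequency. There are $F\ge rn_3/2\ge4J$ blocks. All signs are uniform.

One block is the mask. Divide the others into $J$ *levels*, each with at least $F/J-1$ blocks. A block of level $\ell$ has amplitude $\rho^{1-\ell}$ and a uniform unit vector $u_\omega$. After removing any one block, every level still has at least $F/J-2\ge rn_3/(4J)$ blocks.

*Assumption 1 holds.* The Fourier slices at $\pm f$ equal $\beta_f\sum_{\omega:f(\omega)=f}\sigma_\omega u_\omega v_\omega^\top$, and the $u_\omega$ in this sum have disjoint supports. By Hoeffding's inequality, with probability at least $1-n^{-20}$, distinct sign vectors at the same frequency have inner product at most $n/(10r)$ in absolute value. Their Gram matrix then has its eigenvalues in $[0.9n,1.1n]$.

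Together with (4), this gives rank $r$ and condition number at most $4\rho^{J-1}\le\kappa$. Each row of each right singular matrix has squared norm at most $r/(0.9n)$. Parseval's identity gives the incoherence bound.

*No level is found early.* Let $j(t)=\lceil t/L\rceil$, and set
$$\gamma_t=\frac{96J}{rn_3}\,\rho^{2(j(t)-1)}.$$
Conditions (5) hold, because $JL\le(1+n^{1/20})\log n$ and $\gamma_t\le\kappa^2$.

Call a block of level $\ell$ *early at time $t$* if $t\le\ell L$ and $\alpha_{\omega,t}^2<1/2$. By (4), no block is early at time $1$. Fix a block $\omega$ of level $\ell$ and a time $2\le t\le\ell L$, and take $\Omega=\{\omega\}$.

Suppose no block is early before time $t$. For each $k<t$, the blocks of level $j(k)$ other than $\omega$ give
$$s_k^2\ge\frac{rn_3}{8J}\,\rho^{-2(j(k)-1)}=\frac{12}{\gamma_k}.$$

Next, $N/n_0\le2rm$ and $\sum_{k'\le k}\gamma_{k'}\le2L\gamma_k$. For large enough $C$ in the hypothesis on $\rho$,
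$$10^4\lambda_k\le10^4\cdot384\,JL\,\rho^{1+2(j(k)-\ell)}\le\rho^{2(1+j(k)-\ell)}.$$
This is at most $1$ when $j(k)<\ell$. It is at most $\rho^2$ in the $L$ iterations with $j(k)=\ell$. The threshold in Lemma 2 is therefore at most
$$\sqrt n\,\rho^{10L}\le n^{5/6}\le n_0/2.$$

By Lemmas 1 and 2, the probability that $\omega$ is early at time $t$, with no block early before, is at most
$$\exp\big(2n^{0.3}-\sqrt n/40\big)+n^2e^{-m/2}+n^{-20}\le3n^{-20}.$$
There are at most $n^{12}$ pairs $(\omega,t)$. So with probability at least $1-1/n$, Assumption 1 holds and no block is ever early. The blocks of level $J$ then have $\alpha^2_{\omega,T+1}\ge1/2$, and (3) proves Theorem 1. ∎

## C Proof of Theorem 2

Take $n_0=n-r+1$ and $n'=\lceil n/(\mu^2r)\rceil$, so that $rn'\le n$. Use one block at each of the $F=\lfloor n_3/2\rfloor+1\ge4$ frequencies, placed on the first $n_0$ rows. All signs are $+1$, and all $u_\omega$ are Gaussian.

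Divide the blocks into four groups $\Omega_0,\dots,\Omega_3$, each of size at least $F/8$. The group $\Omega_0$ is the mask. The groups $\Omega_1,\Omega_2$ have amplitude $1$, and $\Omega_3$ has amplitude $4/\kappa$.

For $1\le l<r$, each lateral slice with $ln'<i\le(l+1)n'$ has one nonzero entry. It equals $\sqrt{n_3}$ and lies in row $n_0+l$ of the first frontal slice. All remaining slices are zero.

Every Fourier slice is then a sum of $r$ rank-one matrices with disjoint row supports and disjoint column supports. Under (4), the condition number is at most $\kappa$. Also $\|\mathcal V^\star(i,:,:)\|_F^2\le1/n'\le\mu^2r/n$. So Assumption 1 holds.

Take $c=10^{-11}$, and put
$$\varrho=\frac m{\mu^2rn_3}\ge1,\qquad K=10^6\varrho,\qquad\gamma_t=\frac{19200\,K^{t-1}}F.$$
The hypothesis gives $K^T\le10^{-5}(\kappa/\epsilon)^2$, and hence $T\le n^{1/20}$. We have $Fn_0\ge nn_3/4$ and $N\le8\varrho Fn_0$.

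For factored methods, $dn^{1/4}\le2n^{0.3}$. For full methods, $dn^{1/4}\le3n^{1.3}$ and $Fn_0\ge n^{4/3}/4$. In both cases $dn^{1/4}\le Fn_0/32$, and (5) holds.

*The learner's error.* Let $\Omega$ be one of $\Omega_1,\Omega_2,\Omega_3$, with amplitude $\sigma$. Let $M=[M_\omega]_{\omega\in\Omega}$, and let $u$ stack the corresponding vectors. By Lemma 6, the event $\mathsf G=\{\|M\|^2\le25\varrho Fn_0\}$ fails with probability at most $e^{-Fn_0/2}$.

Fix $t\ge2$. Condition on $M$, on the seed of the learner from Lemma 1, and on $o_1,\dots,o_{t-1}$. This fixes all the $W_{\omega,t}$. The vector $u$ is conditionally Gaussian, and on $\mathsf G$ its precision matrix satisfies
$$n_0I+\sigma^2\Big(\sum_{k<t}\gamma_k\Big)M^\top M\preceq n_0\big(1+0.96\,\sigma^2K^{t-1}\big)I=:\nu^{-2}I.$$

The orthogonal complement of $\bigoplus_\omega W_{\omega,t}$ has dimension $h\ge Fn_0/16$. The projection of $u$ onto it has density at most $(2\pi\nu^2)^{-h/2}$. A ball of squared radius $\nu^2h/100$ has volume at most $(2\pi e\nu^2/100)^{h/2}$, so its probability is at most $e^{-h}$. Consequently the event
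$$\mathsf B=\Big\{\sum_{\omega\in\Omega}\alpha_{\omega,t}^2<\frac{F/1600}{1+0.96\,\sigma^2K^{t-1}}\Big\}$$
has $\mathbb P_{\rm L}(\mathsf B\cap\mathsf G)\le e^{-Fn_0/16}$. Lemma 1 now gives
$$\mathbb P\big(\mathsf B,\ s_k^2\ge12/\gamma_k\text{ for all }k<t\big)\le2n^{-20}.\tag{10}$$

*Induction.* We claim that, for all $t\le T$,
$$\sum_{\omega\in\Omega_l}\alpha_{\omega,t}^2\ge\frac F{1600K^{t-1}}=\frac{12}{\gamma_t}\qquad(l=1,2).\tag{11}$$
For $t=1$ this follows from (4). If (11) holds before time $t$, then each of the two groups supplies the condition on $s_k$ for the other. Since $1+0.96K^{t-1}\le K^{t-1}$, (10) gives (11) at time $t$, except with probability $4n^{-20}$.

Finally, apply (10) to $\Omega_3$ at time $T+1$. With (3) and (4), we obtain
$$\mathrm{Dis}^2(\hat{\mathcal U},\mathcal U^\star)\ge\frac1{2000\,(1+16K^T/\kappa^2)}\ge\frac1{2000+0.32\,\epsilon^{-2}}>\epsilon^2.$$
The total failure probability is below $1/n$. ∎

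## D Proofs of Theorem 3 and Corollary 1

**Lemma 3.** *Let $\mathcal U$ be zero or orthonormal, and independent of the two batches. Suppose that*
$$\eta:=C\sqrt{(\mu^2rn_3+\log n)/m_c}\le1/2.$$
*With probability at least $1-n^{-3}$,*
$$\|\mathcal V-\mathcal U^c*\mathcal X^\star\|\le\eta\,e(\mathcal U),\qquad\|\mathcal Y-\mathcal X^\star\|\le\eta\,e(\mathcal U).$$

**Proof.** Let $\mathcal R=(\mathcal I-\mathcal U*\mathcal U^c)*\mathcal X^\star$. Since $\mathcal R=\mathcal R*\mathcal V^\star*(\mathcal V^\star)^c$, each slice satisfies
$$\|\mathcal R(i)\|_F\le\tau:=e(\mathcal U)\,\mu\sqrt{r/n}.$$

Put $\mathcal E=\mathcal V-\mathcal U^c*\mathcal X^\star$, which is zero if $\mathcal U=0$. Otherwise the least squares design $H_i$ is an $m_c\times rn_3$ standard Gaussian matrix. The vectorized error is $\mathcal E(i)=\|\mathcal R(i)\|_FH_i^\dagger g_i$, with $g_i$ standard Gaussian and independent of $H_i$.

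Except with probability $2ne^{-cm_c}$, all $i$ satisfy $\sigma_{\min}(H_i)\ge\sqrt{m_c}/2$ and $\|g_i\|\le2\sqrt{m_c}$. Then $\|\mathcal E(i)\|_F\le4\tau$. Given such $H_i$, the tensor $\mathcal E$ is centered Gaussian with covariance at most $4\tau^2I/m_c$. Lemma 6(b) gives the first claim.

Now $\mathcal D=\mathcal X^\star-\mathcal U*\mathcal V$ satisfies $\|\mathcal D\|\le2e(\mathcal U)$ and $\|\mathcal D(i)\|_F\le5\tau$. Condition on the residuals $z_{ji}$ in (1). Then
$$\mathcal Y(i)-\mathcal X^\star(i)=(\chi_i-1)\mathcal D(i)+\mathcal N(i).$$
Here $m_c\chi_i\sim\chi^2_{m_c}$, and the $\mathcal N(i)$ are independent centered Gaussians with covariance at most $25\chi_i\tau^2I/m_c$.

With probability at least $1-n^{-4}$, we have $\max_i|\chi_i-1|\lesssim\sqrt{\log n/m_c}$. The first term multiplies each Fourier slice of $\mathcal D$ by a diagonal matrix of at most that norm. Lemma 6(b) bounds the second term. ∎

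**Proof of Theorem 3.** We argue in each Fourier slice, writing $X,Y,U,V,E$ for the slices of $\mathcal X^\star,\mathcal Y,\mathcal U,\mathcal V,\mathcal E$. Write $e=e(\mathcal U)$, and let $e^+$ be its value after an update. Initially $e=\|\mathcal X^\star\|$. Lemma 3 gives $\sigma_{r+1}(Y)\le\eta e$.

(a) One update is one full iteration, and $e^+\le2\eta e$. The hypothesis gives $2\eta\le(\epsilon/\kappa)^{1/T}$. After $T$ updates, $e\le\epsilon\sigma_{\min}$.

(b) One forward step determines $\mathcal V$ and $z$. After that, a product $\mathcal Y*\mathcal Z$ costs one adjoint step, and $\mathcal Y^c*\mathcal W$ costs one forward step. This gives the iteration count. Condition (2) gives $\eta\le\rho^{-1/4}$.

In Stage I, apply Lemma 7. After scaling, $G_1$ and $G_2$ are real or complex standard Gaussian matrices. Considering the distance of each column from the span of the others gives $\mathbb P(\|G_1^{-1}\|>n^{15})\le Cr^{3/2}n^{-15}$. So with probability at least $1-n^{-3}$, every Fourier slice has $1+\|G_2G_1^{-1}\|\le n^{17}$. Since $n^{17/(2p+1)}\le\rho^{1/16}$,
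$$e^+\le(1+\rho^{1/16})\,\eta e\le\rho^{-1/8}e.$$
Stage I therefore ends with $e\le\sigma_{\min}/4$.

In Stage II, $\mathrm{Dis}\le1/4$, so $\|(U^cU^\star)^{-1}\|\le2$. Hence $V=U^cX+E$ has full row rank. Let $P$ project onto its row space. From $X=U^\star(U^cU^\star)^{-1}(V-E)$, we get $\|X(I-P)\|\le2\eta e$. The new factor spans the columns of $YP$, so its residual in this slice is at most
$$\|X-YP\|\le\|X(I-P)\|+\|X-Y\|\le3\eta e\le\rho^{-1/8}e.$$
After $S_2$ updates, $e\le\epsilon\sigma_{\min}$. A union bound over the updates finishes both parts. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 3, with $T=\lceil4\log_\rho(\kappa/\epsilon)\rceil$ in part (a).

By Theorem 2, a successful method of either kind has $\rho/c\ge(\kappa/\epsilon)^{2/T}$. Hence $T\gtrsim1+\log_\rho(\kappa/\epsilon)$. This settles $T_{\rm full}$, and also $T_{\rm fac}$ when $\log_\rho n<30$.

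Otherwise $L\gtrsim\log_\rho n$. Since $n_3\ge n^{1/3}$, we also have $J\gtrsim1+\log_\rho\kappa$. Theorem 1 supplies the product term. ∎

## E Technical Lemmas

The first lemma is the standard conditioning principle for adaptive Gaussian queries; see Bolthausen (2014).

**Lemma 4.** *Suppose a Gaussian vector is observed through linear maps, each chosen from the earlier answers and an independent seed. Its conditional law is the same as if the realized maps had been fixed in advance. In particular, after right and left queries with spans $W,Z$ to a standard Gaussian matrix $M$, the matrix $P_Z^\perp MP_W^\perp$ is conditionally distributed as $P_Z^\perp\tilde MP_W^\perp$, where $\tilde M$ is an independent copy of $M$.*

**Proof.** Use induction on the number of queries. Given the past, the next map is fixed, so the next answer conditions the current Gaussian law on a fixed linear constraint. ∎

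**Lemma 5.** *Let $M$ be an $N\times k$ standard Gaussian matrix, with $k\ge C$. Suppose it receives at most $k/10$ adaptive queries, and the left queries arrive in $b$ batches. With probability at least $1-be^{-ck}$, every $z$ in the span of the left queries satisfies*
$$\|M^\top z\|\ge(1+\|M\|)^{-b}\|z\|.$$

**Proof.** Orthonormalize the left queries in order, and let $Z_j$ hold batch $j$. Let $S_j\subset\mathbb R^k$ be the span of all earlier right queries and all earlier left answers. By Lemma 4, $P_{S_j}^\perp M^\top Z_j$ is conditionally standard Gaussian in a basis of $S_j^\perp$. It has at least $0.9k$ rows and at most $0.1k$ columns. By Lemma 6, its smallest singular value is at least $1$, except with probability $e^{-ck}$.

Assume this holds for all nonempty batches, so that also $\|M\|\ge1$. Write $z=\sum_jz_j$ according to the batches, and put $t_j=\sum_{i\ge j}\|z_i\|$. Projecting $M^\top z$ onto $S_j^\perp$ removes the earlier batches, and gives
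$$\|z_j\|\le\|M^\top z\|+\|M\|\,t_{j+1}.$$
Thus $t_j\le\|M^\top z\|+(1+\|M\|)t_{j+1}$. Iterating yields $\|z\|\le t_1\le(1+\|M\|)^b\|M^\top z\|$. ∎

**Lemma 6.** *(a) (Davidson and Szarek 2001.) Let $G$ be an $N\times k$ standard Gaussian matrix. Then $\|G\|\le\sqrt N+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$. If $N\ge k$, then $\sigma_k(G)\ge\sqrt N-\sqrt k-t$ with the same probability bound.*

*(b) Let $\mathcal E\in\mathbb R^{k\times n\times n_3}$, with $k\le n$, be centered Gaussian with covariance at most $\nu^2I$. Then $\|\mathcal E\|\le C\nu\sqrt{nn_3}$ with probability at least $1-n_3e^{-n}$.*

**Proof of (b).** For a Fourier slice $E$ and unit complex vectors $x,w$, the real part of $x^cEw$ is centered Gaussian with variance at most $n_3\nu^2$. Take a union bound over $1/4$-nets of the two spheres and over the $n_3$ slices. ∎

**Lemma 7** (Halko, Martinsson and Tropp 2011, Theorems 9.1 and 9.2). *Let $Y\in\mathbb C^{n\times n}$ have right singular vectors $[V_1,V_2]$, where $V_1$ holds the leading $r$. Let $G\in\mathbb C^{n\times r}$ and $G_l=V_l^cG$, with $G_1$ invertible. If $P$ projects onto the range of $(YY^c)^pYG$, then*
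$$\|(I-P)Y\|\le\big(1+\|G_2G_1^{-1}\|\big)^{1/(2p+1)}\,\sigma_{r+1}(Y).$$
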